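\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{discussion}{Discussion}
\newcommand{\eps}{\varepsilon}
\newcommand{\kD}{\mathfrak{D}}
\newcommand{\kR}{\mathfrak{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}

\title{Restarted Bayesian Change-point Detection as an Exact Test:\\ A Short Regret Analysis for Switching Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning in a Markov decision process (MDP) that changes at unknown times. Alami, Mahfoud and Moulines bound the regret of their algorithm \texttt{R-BOCPD-UCRL2} by $34DO\sqrt{ATK\log(T/\delta)}$ plus the sum of the detection delays. Here $D$ is the diameter, $O$ and $A$ count states and actions, and $K$ counts the stationary pieces up to time $T$. We give a short proof, with the same constant, that imports no regret or detection theorem. The detector turns out to threshold a hypergeometric probability. Its false alarms are then controlled by a sum over a prefix-free set of words, and its delay by two uses of Hoeffding's inequality. The printed statement needs corrections: its delay formula requires positive parts and does not extend to arbitrary kernels, and its weight condition is too weak when $O$ is large. We give a counterexample for each point and prove the corrected theorem.
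\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent improves its decisions using the transitions and rewards it has seen. When the environment changes, those observations become misleading. One remedy is to run a change-point detector beside the learner and to discard the data at every alarm.

Alami, Mahfoud and Moulines \cite{AMM} do this with the learner \texttt{UCRL2} and the Restarted Bayesian Online Change-point Detector (\texttt{R-BOCPD}). Their proof estimates the detector's losses from both sides by Stirling's formula and rewrites them as Kullback--Leibler divergences. It then applies Pinsker's inequality and three quoted time-uniform concentration lemmas, and finally imports the regret bound of \texttt{UCRL2}. We replace the analysis of the detector by an exact counting identity and prove the learner's bound directly.

\paragraph{Key Contributions:}
\begin{enumerate}
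\item We derive the false-alarm rate and the detection delay from one identity (Lemma~\ref{lem:id}), without Stirling's formula, divergences or quoted time-uniform bounds.
\item We prove the regret bound with its constant $34$ (Theorem~\ref{thm:main}). With the delays the algorithm achieves, it holds for every switching MDP. With the closed-form delays, it holds for the kernels for which \cite{AMM} defines them, namely probability vectors over the states.
\item We show that the theorem cannot be proved word for word. Our statement makes three corrections, and omitting any one of them makes it false (Proposition~\ref{prop:ex}).
\end{enumerate}
The complete proof is in Appendices~\ref{app:id}--\ref{app:reg}.

\section{Related work}
\subsection{RL in stationary MDPs}
\texttt{UCRL2} and the bound $34DO\sqrt{AT\log(T/\delta)}$ are due to Jaksch, Ortner and Auer \cite{JOA}. Lemma~\ref{lem:ucrl} is a condensed version of their argument. It treats all restarts at once, and it charges the number of episodes to the sum that already bounds the confidence radii.

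\subsection{Non-stationary RL}
Splitting the regret into delays and stationary periods is standard for methods that detect and restart. See \cite{BKMS,HGBV} for bandits and \cite{GHV} for episodic MDPs. These works add forced exploration, which \texttt{R-BOCPD-UCRL2} lacks, and the modular analyses \cite{HGBV,GHV} take the guarantees of the detector and the learner as inputs. Two of our counterexamples hide a change in a rarely played action, an idea of Garivier and Moulines \cite{GM}.

\subsection{Online change-point detection}
\texttt{R-BOCPD} was introduced for Bernoulli streams in \cite{AMF}. The link between Dirichlet Bayes factors and hypergeometric probabilities is classical in the study of contingency tables \cite{Good}, and a Bernoulli detector based on Fisher's exact test appears in \cite{RTA}. Our prefix argument is Ville's inequality \cite{Ville}, written out for a martingale that Waudby-Smith and Ramdas \cite{WR} use in sampling without replacement. Our contribution is to apply these ideas to \texttt{R-BOCPD}. We know of no earlier shortening of the proof in \cite{AMM}.

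\section{Problem Formulation}
\paragraph{Switching MDP.} There are $O\ge2$ states, $A$ actions and a horizon $T\ge2$. Fixed change-points $c_1,\dots,c_{K-1}$ satisfy $1=c_0<c_1<\dots<c_K=T+1$. At time $t\in[c_\ell,c_{\ell+1})$ the agent plays $a_t$ in state $o_t$ of an MDP $M_\ell$. It receives $y_t\in[0,1]$ with mean $R_\ell(o_t,a_t)$ and moves to $o_{t+1}\sim P_\ell(\cdot\mid o_t,a_t)$. We say that $M_\ell$ has the \emph{kernel vector} $\theta^{(\ell)}$ if all rows $P_\ell(\cdot\mid o,a)$ equal $\theta^{(\ell)}$.

\paragraph{Diameter.} We assume that in each $M_\ell$ any state can be reached from any other in expected time at most $D<\infty$, and take the least such $D$.

\paragraph{Regret.} If $\rho^\star(t)$ is the optimal average reward of the MDP active at time $t$, then
\[
\kR=\sum_{t=1}^T\bigl(\rho^\star(t)-y_t\bigr).
\]
The proof in \cite{AMM} works with these realized rewards. Our proofs are unchanged if $y_t$ is replaced by its mean $R_\ell(o_t,a_t)$.

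\section{Change-point Detection for Switching MDPs}
\subsection{\texttt{R-BOCPD} for multinomial streams}
After $m$ symbols from $\{1,\dots,O\}$, of which $m_o$ equal $o$, the Laplace predictor gives $o$ the probability $(m_o+1)/(m+O)$. Let $Q(\bx)$ be the product of these probabilities along a word $\bx$. Thus $Q(\bx)$ is the probability that a sequence generated by the predictor begins with $\bx$.

\paragraph{Notations.} For $r<s\le t$, split $\bx=(x_r,\dots,x_t)$ into $\bu=(x_r,\dots,x_{s-1})$ and $\bv=(x_s,\dots,x_t)$. These three words have lengths $n$, $n_1$ and $n_2$, and we put $h=n_1n_2/n$. Let $W(\bx)$ be the number of distinct rearrangements of $\bx$. Let $Z_m=\binom{m+O-1}{O-1}$ be the number of possible vectors of symbol counts for a word of length $m$. Every count vector of $\bx$ is a sum of count vectors of lengths $n_1$ and $n_2$, so $Z_n\le Z_{n_1}Z_{n_2}$.

The detector has weights $\eta_{r,s,t}\in(0,1)$. Started at $r$, it raises an alarm at the first $t$ at which some split $s$ \emph{fires}, meaning that
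\begin{equation}\label{eq:fire}
\eta_{r,s,t}\,Q(\bu)Q(\bv)>Q(\bx).
\end{equation}
This is the rule $\omega_{r,s:t}>\omega_{r,r:t}$ of \cite{AMM}, whose cumulative loss is $-\log Q$.

\begin{lemma}[Exact test]\label{lem:id}
We have $Q(\bx)=1/(Z_nW(\bx))$. Hence a split fires if and only if $H<e^{-\Lambda}$, where
\[
H=\frac{W(\bu)W(\bv)}{W(\bx)},\qquad \Lambda=\log\frac{Z_{n_1}Z_{n_2}}{Z_n\,\eta_{r,s,t}}>0 .
\]
The number $H$ is the probability that a uniform shuffle of $\bx$ preserves the symbol counts on both sides of the split.
\end{lemma}

\subsection{Guarantees for the detector}
\subsubsection{False-alarm rate}
\begin{definition}[Level]
For $t=r+n-1$, let $\gamma_{r,n}=\max_{r<s\le t}\eta_{r,s,t}Z_n/Z_{\max(n_1,n_2)}$. The weights have \emph{level} $\eps$ if $2\sum_{n\ge2}\gamma_{r,n}\le\eps$ for every $r$.
\end{definition}

\begin{theorem}[False-alarm rate]\label{thm:fa}
On an i.i.d.\ stream, a detector with weights of level $\eps$ ever raises an alarm with probability at most $\eps$.
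\end{theorem}

\begin{discussion}[Choice of the weights]
A simple choice of level $\eps$ is
\begin{equation}\label{eq:eta}
\eta_{r,s,t}=\frac{\eps}{2n(n-1)}\cdot\frac{Z_{\max(n_1,n_2)}}{Z_n}.
\end{equation}
In our notation, the condition of \cite{AMM} at confidence $\eps\in(0,1)$ is, for some $\alpha>1$,
\begin{equation}\label{eq:old}
\eta_{r,s,t}<\frac{Z_{n_1}Z_{n_2}}{Z_n}\cdot\frac{\kappa_O}{(n_1n_2)^{(O-1)/2}}
\left(\frac{\eps^2\log(4\alpha+2)}{4n\log((\alpha+3)n)}\right)^{\alpha},
\qquad \kappa_O=\frac{O^Oe^{-O/6}}{(2\pi)^{O-1}} .
\end{equation}
The last factor is at most $\eps^2n^{-\alpha}/2$, and $Z_m=\prod_{i=1}^{O-1}\frac{m+i}{i}\le Om^{O-1}$. Taking $m=\min(n_1,n_2)$ gives $\gamma_{r,n}\le O\kappa_O\eps^2n^{-\alpha}/2$. So all weights satisfying \eqref{eq:old} have level $O\kappa_O\eps^2/(\alpha-1)$. In particular they have level $\eps$ once $\eps\le(\alpha-1)/(O\kappa_O)$.
\end{discussion}

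\subsubsection{Detection delay}
Consider a change from $\theta$ to $\theta'$, with gaps $\Delta_o=|\theta'_o-\theta_o|$ and total variation $\tau=\frac12\sum_o\Delta_o$. The quantities $f$ and $C$ of \cite{AMM}, at confidence $\eps$, are given by
\begin{align*}
f-\log\eta_{r,s,t}&=\Lambda+\tfrac{O-1}{2}\log(n/n_2),\\
C&=\sqrt{\frac{n_1+1}{2n_1^2}\log\frac{2\sqrt{n_1+1}}{\eps}}
+\sqrt{\frac{n_2+1}{2n_2^2}\log\frac{2n\sqrt{n_2+1}\,\log^2n}{\eps\log2}} .
\end{align*}

\begin{definition}[Closed-form delay]
$\kD_{\Delta,r,c}$ is the least $d\ge1$ such that, for $s=c$ and $t=c+d-1$,
\begin{equation}\label{eq:D}
\frac h2\sum_{o=1}^O(\Delta_o-C)_+^2>f-\log\eta_{r,s,t}.
\end{equation}
It is infinite if $r\ge c$ or if there is no such $d$.
\end{definition}

Solving \eqref{eq:D} for $d$, with $1/h=1/n_1+1/d$, gives the fraction printed in \cite{AMM} together with the requirement that its denominator be positive. The positive parts are missing there. The proof in \cite{AMM} needs them, because it squares a lower bound $\Delta_o-C$.

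\begin{theorem}[Detection delay]\label{thm:delay}
Let the symbols be independent, with law $\theta$ in $\bu$ and law $\theta'$ in $\bv$. If
\begin{equation}\label{eq:star}
\sqrt h\,\tau>\sqrt\Lambda+\sqrt{\tfrac12\log(1/\eps)},
\end{equation}
then the split fires with probability at least $1-\eps$. Moreover, \eqref{eq:D} implies \eqref{eq:star}.
\end{theorem}

\subsection{Regret of \texttt{R-BOCPD-UCRL2}}
The algorithm runs \texttt{UCRL2} (Appendix~\ref{app:ucrl}) and feeds the next states $x_t=o_{t+1}$ to \texttt{R-BOCPD}. After an alarm at time $t$, it erases all data and restarts at $t+1$. The pseudo-code of \cite{AMM} tests the whole stream of states, but it also creates a detector for each state-action pair. We treat both versions, with $\eps=\delta/(8K)$ as in the proof there.
\begin{itemize}
\item[(S)] Each $M_\ell$ has a kernel vector $\theta^{(\ell)}$, as in the statement of \cite{AMM}. One detector of level $\eps$ reads all the $x_t$.
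\item[(P)] The kernels are arbitrary. Each pair $(o,a)$ has a detector of level $\eps/(OA)$, which reads the $x_t$ with $(o_t,a_t)=(o,a)$.
\end{itemize}
Rewards may change arbitrarily in both cases. Define the \emph{achieved delay} $d_\ell$ by letting $c_\ell+d_\ell$ be the first restart at or after $c_\ell$. Times $1$ and $T+1$ count as restarts. In case (S), put $\kD_\ell=\kD_{\Delta,\,c_{\ell-1}+d_{\ell-1},\,c_\ell}$ with $\Delta_o=|\theta^{(\ell)}_o-\theta^{(\ell-1)}_o|$.

\begin{theorem}[Finite-time regret bound]\label{thm:main}
Let $\delta\in(0,1)$, and run \texttt{UCRL2} with any confidence parameter $\delta_0\in[\eps,\delta]$. In cases (S) and (P), with probability at least $1-\delta$,
\begin{equation}\label{eq:main1}
\kR\le34DO\sqrt{ATK\log(T/\delta)}+\sum_{\ell=1}^{K-1}d_\ell .
\end{equation}
In case (S), on the same event, $d_\ell\le\kD_\ell$ whenever $c_\ell+\min(d_\ell,\kD_\ell)\le c_{\ell+1}$. Therefore, if the stationary periods $[c_\ell+d_\ell,c_{\ell+1})$ are nonempty, as assumed in \cite{AMM}, then
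\begin{equation}\label{eq:main2}
\kR\le34DO\sqrt{ATK\log(T/\delta)}+\sum_{\ell=1}^{K-1}\kD_\ell .
\end{equation}
\end{theorem}

The sum in \cite{AMM} has one more term, for the horizon, which is not needed. The next corollary has deterministic hypotheses and a deterministic bound.

\begin{corollary}[Explicit regret bound]\label{cor}
In case (S), use the weights \eqref{eq:eta}. Let $\tau_\ell>0$ be the total variation of change $\ell$, and put $\lambda=\log(2T^{O+1}/\eps)$, $m_\ell=\lceil6\lambda/\tau_\ell^2\rceil$ and $m_0=m_K=0$. If $c_{\ell+1}-c_\ell\ge m_\ell+m_{\ell+1}$ for all $\ell$, then with probability at least $1-\delta$,
\[
\kR\le34DO\sqrt{ATK\log(T/\delta)}+\sum_{\ell=1}^{K-1}m_\ell,
\qquad m_\ell\le\left\lceil\frac{12D\lambda}{\KL(\theta^{(\ell)}\|\theta^{(\ell-1)})}\right\rceil .
\]
\end{corollary}

\section{Counterexamples}
Theorem~\ref{thm:main} departs from the printed statement in three places. None of the three changes can simply be dropped.

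\begin{proposition}\label{prop:ex}
The bound \eqref{eq:main2} can fail with probability greater than $\delta$ in each of the following situations.
\begin{enumerate}
\item[(a)] The kernels are arbitrary and $\Delta$ is the gap of the rows that change, with either arrangement of detectors.
\item[(b)] In case (S), the positive parts are removed from \eqref{eq:D}.
\item[(c)] In case (S), the level condition is replaced by \eqref{eq:old}, with no restriction on $\eps$.
\end{enumerate}
\end{proposition}

\section{Discussion \& Remarks}
The statistic of \texttt{R-BOCPD} is the probability of an event under shuffling. Without a change, the data are themselves a uniform shuffle given their counts, so the unknown law plays no role. After a change, the event is a large deviation for sampling without replacement. These two facts are all we use about the detector.

\textbf{Limitations.} For arbitrary kernels we bound the regret only in terms of the achieved delays. Proposition~\ref{prop:ex}(a) shows that these can be nearly linear in $T$ even after a large change. Also, Corollary~\ref{cor} has the factor $D\lambda$ where the asymptotic corollary of \cite{AMM} has $\log(K/\delta)$. We do not claim the latter with a universal constant.

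\appendix
\section{\texttt{UCRL2} framework and tools}\label{app:ucrl}
Episode $k$ starts at time $t_k$. Let $N(o,a)$ be the number of plays of $(o,a)$ since the last restart and before $t_k$, replaced by $1$ if it is zero. Let $\hat R,\hat P$ be the empirical means of those plays, or zero if there are none. The \emph{plausible} MDPs have rewards $\tilde R\in[0,1]$ and transitions $\tilde P$ such that, at every pair,
\[
|\tilde R-\hat R|\le\sqrt{\frac{7\log(2OAt_k/\delta_0)}{2N}},\qquad
\|\tilde P-\hat P\|_1\le\sqrt{\frac{14O\log(2At_k/\delta_0)}{N}} .
\]
Let $\cL w(o)$ be the maximum of $\tilde R(o,a)+\tilde P(\cdot\mid o,a)\cdot w$ over actions and plausible MDPs, and write $\mathrm{sp}(w)=\max w-\min w$. Extended value iteration takes the first iterate $w=\cL^i0$ with $\mathrm{sp}(\cL w-w)<t_k^{-1/2}$. It terminates by \cite[Section~3.1]{JOA}. The agent plays a policy attaining the maxima in $\cL w$. The episode ends when the next pair to be played has already been played $N(o,a)$ times in it, or at an alarm.\footnote{In the pseudo-code of \cite{AMM}, the interrupted policy may go on for at most $O$ steps after an alarm. Charging $1$ to each such step adds $OK\le B$ in Lemma~\ref{lem:ucrl}, whose proof leaves a margin of $3B$.}

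We use two forms of Hoeffding's inequality.
\begin{itemize}
\item[(H1)] If martingale differences $\xi_i$ lie, given the past, in intervals of lengths $l_i$, then $\mathbb P(\sum\xi_i\ge x)\le\exp(-2x^2/\sum l_i^2)$ for $x\ge0$ \cite[Lemma~A.7]{CBL}.
\item[(H2)] In $m$ draws without replacement, the frequency of a set of symbols deviates from its frequency in the urn by at least $x\ge0$, in a given direction, with probability at most $e^{-2mx^2}$ \cite[Section~6]{Hoef}.
\end{itemize}

\section{Closed form of the test}\label{app:id}
\begin{proof}[Proof of Lemma~\ref{lem:id}]
Suppose $o$ occurs $k_o$ times in $\bx$. The numerators of the predictions multiply to $\prod_ok_o!=n!/W(\bx)$. The denominators multiply to $O(O+1)\cdots(O+n-1)=n!\,Z_n$. This gives $Q$, and substitution in \eqref{eq:fire} gives the test. Finally, exactly $W(\bu)W(\bv)$ rearrangements of $\bx$ preserve the counts on both sides.
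\end{proof}

\section{Proof of the false-alarm rate}
\begin{proof}[Proof of Theorem~\ref{thm:fa}]
Fix $n$, write $\gamma=\gamma_{r,n}$, and condition on the symbol counts of $\bx$. Then $\bx$ is uniform among its rearrangements. Let $\pi(\bu)$ be the conditional probability that it begins with $\bu$. By Lemma~\ref{lem:id}, a firing split with $n_1\le n_2$ satisfies
\[
\pi(\bu)=\frac{W(\bv)}{W(\bx)}=HZ_{n_1}Q(\bu)<\eta_{r,s,t}\frac{Z_n}{Z_{n_2}}\,Q(\bu)\le\gamma\,Q(\bu).
\]
Let $U$ be the set of words of length at most $n$ that satisfy $\pi<\gamma Q$ and have no proper prefix that does. No word of $U$ is a prefix of another, so $\sum_UQ\le1$. Hence the probability that some split with $n_1\le n_2$ fires is at most $\sum_U\pi\le\gamma$. Reading $\bx$ backwards gives the same bound for $n_2\le n_1$. Now sum over $n$.
\end{proof}

\section{Proof of the detection delay}
\begin{proof}[Proof of Theorem~\ref{thm:delay}]
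Let $S=\{o:\theta'_o>\theta_o\}$, and let $z$ be the frequency of $S$ in $\bv$ minus its frequency in $\bu$.

\paragraph{Step 1: $H\le e^{-hz^2}$.} By symmetry assume $n_2\le n_1$. If a shuffle preserves the counts, the frequency of $S$ in its last $n_2$ places differs from that in $\bx$ by $n_1z/n$. By (H2) and $2n_1\ge n$,
\[
H\le\exp\bigl(-2n_2(n_1z/n)^2\bigr)\le e^{-hz^2}.
\]

\paragraph{Step 2: $z$ is large.} The variable $z$ has mean $\tau$ and is a sum of independent terms whose squared ranges add up to $1/n_1+1/n_2=1/h$. By (H1), with probability at least $1-\eps$,
\[
\sqrt h\,z\ge\sqrt h\,\tau-\sqrt{\tfrac12\log(1/\eps)}>\sqrt\Lambda .
\]
Then $H<e^{-\Lambda}$, and the split fires.

\paragraph{Step 3: \eqref{eq:D} implies \eqref{eq:star}.} The gaps sum to $\tau$ on $S$ and also on its complement. On each of these sets the terms $(\Delta_o-C)_+$ therefore sum to at most $(\tau-C)_+$. So \eqref{eq:D} gives $h(\tau-C)_+^2>\Lambda$, that is, $\sqrt h\,\tau>\sqrt\Lambda+\sqrt h\,C$. It remains to note that $C^2\ge\frac12(1/n_1+1/n_2)\log(1/\eps)$.
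\end{proof}

\section{Analysis of \texttt{UCRL2} with \texttt{R-BOCPD}}\label{app:reg}
Put $L=\log(T/\delta)$ and $B=DO\sqrt{ATKL}$. A \emph{run} is the interval from one restart up to, but excluding, the next. A time $t$ in a run started at $r$ is \emph{fresh} if $(r,t]$ contains no change-point.

We use the usual sampling convention. Given the past at time $r$, the successive outcomes of a pair before the next change-point are the initial terms of an i.i.d.\ sequence.

\subsection{Post-detection phases}
\begin{lemma}\label{lem:ucrl}
With probability at least $1-\delta/8$, if there are at most $K$ runs, then the fresh times contribute at most $34B$ to $\kR$.
\end{lemma}

\begin{proof}
We may assume $34B<T$. Since $L\ge\log2$, this gives $T>800\,O^2AK$. Hence $L\ge8$ and $\log(2OAT/\delta_0)\le2L$.

\paragraph{Step 1: Confidence sets.} Fix a pair, a run start $r$, an episode start $t\ge r$ in the same stationary piece, and a sample size in $[1,t]$. By (H1), the true reward lies outside its interval with probability at most $2(2OAt/\delta)^{-7}$. Since $\|\hat P-P\|_1=2\max_S(\hat P-P)(S)$, the true row lies outside its ball with probability at most $2^O(2At/\delta)^{-7O}$. With no samples, both constraints hold automatically. For each $t$ there are at most $OAt^2$ choices, so the total probability is at most $\sum_t\delta t^{-5}/32\le\delta/16$. Outside this event, the true MDP is plausible at every fresh time.

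\paragraph{Step 2: One time step.} Let $t$ be a fresh time in episode $k$ at which the true MDP $(R,P)$ is plausible. The operator $\cL$ is monotone, commutes with adding constants and satisfies $\cL0\le1$. So, for every action,
\[
R+P\cdot w\le\cL w\le w+1 .
\]
Since $R\ge0$, the process $w(o_j)-j$ is a supermartingale under any policy in the true MDP. Stopping it when a fastest policy from $o$ reaches $o'$ gives $w(o')-w(o)\le D$. Thus $\mathrm{sp}(w)\le D$. Summing the first inequality along an optimal trajectory gives
\[
\rho^\star(t)\le\max(\cL w-w)\le\cL w(o_t)-w(o_t)+t_k^{-1/2}.
\]
Now evaluate everything at $(o_t,a_t)$. Write $N_t=N(o_t,a_t)\le t_k$ and $\cL w(o_t)=\tilde R+\tilde P\cdot w$. Both MDPs are plausible, and $(\tilde P-P)\cdot w\le\frac12\|\tilde P-P\|_1\,\mathrm{sp}(w)$. Therefore
\begin{equation}\label{eq:opt}
\cL w(o_t)-R-P\cdot w\le\frac{\sqrt{28L}+D\sqrt{28OL}}{\sqrt{N_t}}\le\frac{9.5\,D\sqrt{OL}}{\sqrt{N_t}} .
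\end{equation}
With $\xi_t=R+P\cdot w-y_t-w(o_{t+1})$, the last two displays give
\begin{equation}\label{eq:step}
\rho^\star(t)-y_t\le\frac{1+9.5\,D\sqrt{OL}}{\sqrt{N_t}}+\bigl(w(o_{t+1})-w(o_t)\bigr)+\xi_t .
\end{equation}

\paragraph{Step 3: Summation.} Put $\xi_t=0$ at all other times. The $\xi_t$ are martingale differences with ranges at most $D+1\le2D$. By (H1), $\sum\xi_t\le D\sqrt{2TL}\le B$, except with probability $e^{-L}\le\delta/16$.

Let $\Sigma=\sum_{t\le T}N_t^{-1/2}$. At the $j$th play of a pair within a run, the episode rule gives $j\le2N_t$. Also $\sum_{j\le m}\sqrt{2/j}\le\sqrt{8m}$. Cauchy--Schwarz over the at most $OAK$ combinations of a pair and a run gives
\[
\Sigma\le\sqrt{8OAKT}.
\]
In every episode but the last of its run, some pair is played $N$ times, and these plays contribute $\sqrt N\ge1$ to $\Sigma$. So there are at most $\Sigma+K$ episodes. The fresh times of an episode form an interval, over which the middle term of \eqref{eq:step} telescopes to at most $D$. As $1+D\le\frac12D\sqrt{OL}$, the fresh times contribute at most
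\[
\bigl(1+D+9.5\,D\sqrt{OL}\bigr)\Sigma+DK+B\le10\sqrt8\,B+2B\le31B.\qedhere
\]
\end{proof}

\subsection{Detection phases and total regret}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call an alarm \emph{false} if it occurs at a fresh time. By Theorem~\ref{thm:fa}, given the past at its start, a run ends in a false alarm with probability at most $\eps$. In case (P) this uses a union bound over the pairs. A run that ends in any other alarm contains one of the $K-1$ change-points. So the first false alarm, if there is one, falls in one of the first $K$ runs. Except with probability $K\eps=\delta/8$, there is therefore no false alarm and there are at most $K$ runs.

Every time that is not fresh lies in some $[c_\ell,c_\ell+d_\ell)$ and costs at most $1$. Together with Lemma~\ref{lem:ucrl}, this proves \eqref{eq:main1}.

In case (S), condition on the past at the restart $r=c_{\ell-1}+d_{\ell-1}$. This fixes $\kD_\ell$. If $c_\ell+\kD_\ell>c_{\ell+1}$, the hypothesis $c_\ell+\min(d_\ell,\kD_\ell)\le c_{\ell+1}$ already forces $d_\ell\le\kD_\ell$. Otherwise, Theorem~\ref{thm:delay} applies with $s=c_\ell$ and $t=c_\ell+\kD_\ell-1$. Except with probability $\eps$, the run started at $r$ raises an alarm by time $t$. If that alarm is not false, it occurs at or after $c_\ell$, and so $d_\ell\le\kD_\ell$. A union bound over $\ell$ adds $\delta/8$, for a total failure probability of at most $3\delta/8$.
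\end{proof}

\subsection{Explicit regret bound}
\begin{proof}[Proof of Corollary~\ref{cor}]
Repeat the last paragraph with $m_\ell$ in place of $\kD_\ell$. Inductively $d_{\ell-1}\le m_{\ell-1}$, so $n_1\ge n_2=m_\ell$ and $h\tau_\ell^2\ge3\lambda$. Since $Z_m\le(m+1)^{O-1}$, both $\Lambda$ and $\log(1/\eps)$ are at most $\lambda$. Then \eqref{eq:star} holds because $\sqrt3>1+1/\sqrt2$, and so $d_\ell\le m_\ell$. Finally, an MDP with kernel vector $\theta$ has diameter $1/\min_o\theta_o$. Hence $\KL(\theta'\|\theta)\le\sum_o\Delta_o^2/\theta_o\le2D\tau^2$.
\end{proof}

\section{Construction of the counterexamples}
This appendix proves Proposition~\ref{prop:ex}. It is not used in the proof of Theorem~\ref{thm:main}.

\paragraph{A hidden change.} Fix $O$, and let $A=K=2$, $\delta\le1/4$ and $L=\mathcal O(\log T)$, with $T$ large. In $M_0$ all rows are uniform, action $1$ pays $1/2$ and action $2$ pays $0$. In $M_1$ action $1$ is unchanged, while action $2$ pays $1$ and has a row $\theta'$ at every state. Thus $D=O$.

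Run the algorithm in $M_0$ alone. By Theorem~\ref{thm:fa} and Step~1 of Lemma~\ref{lem:ucrl}, with probability at least $3/4$ there is no alarm and $M_0$ is always plausible. Whenever action $2$ is then played, comparison with action $1$ shows that the left side of \eqref{eq:opt} is at least $1/2$. So $N_t\le400\,O^3L$, and action $2$ is played at most $m=\lceil800\,O^4L\rceil$ times in all.

Take $3m$ disjoint intervals of length $\lfloor T/(6m)\rfloor$ in $(T/2,T]$. By averaging, one of them contains no play of action $2$ with probability at least $\frac34\cdot\frac23=\frac12$. Put $c_1$ at its start. Until action $2$ is next played, the change does not affect the law of the trajectory. No step has negative regret, so $\kR=\Omega(T/\log T)$ with probability at least $1/2$.

In (a) and (b), take any weights of the required level such that $-\log\eta\le\beta\log(1/\eps)+\mathcal O(\log T)$. This holds with $\beta=1$ for \eqref{eq:eta}, and with $\beta=2\alpha$ for a fixed multiple of the right side of \eqref{eq:old}.

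\paragraph{Part (a).} Let $O=2$, $\theta'=(1,0)$ and $\delta=1/4$. Then $\Delta=(\frac12,\frac12)$, and \eqref{eq:D} holds when $d$ is a large multiple of $\log T$. So the right side of \eqref{eq:main2} is $\mathcal O(\sqrt{T\log T})$.

\paragraph{Part (b).} Let $\theta'$ be uniform, so that $\Delta=0$. Take $O>4\beta$ and $\delta=T^{-q}$. At $d=1$ we have $h\ge1/2$ and $C^2\ge\log(1/\eps)$. Without the positive parts, the left side of \eqref{eq:D} is at least $\frac O4\log(1/\eps)$. The right side is at most $\beta\log(1/\eps)+\mathcal O(\log T)$. For a large constant $q$ the formula therefore returns $\kD_1=1$, and the right side of \eqref{eq:main2} is again $\mathcal O(\sqrt{T\log T})$.

\paragraph{Part (c).} Let $K=1$, $A=2$, $\delta=1/4$ and $T=O^5$, with uniform rows, $\alpha$ fixed and $O$ large. For $n\le7$ the right side of \eqref{eq:old} tends to infinity with $O$, so we may take $\eta_{r,s,t}\in(\frac O{O+1},1)$ there. If $\bv$ is a single symbol absent from $\bu$, then $Q(\bu)Q(\bv)/Q(\bx)=(n_1+O)/O$, and the split fires. A run thus lasts more than seven steps only if its first seven symbols agree, which has probability $O^{-6}$.

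With probability at least $1-1/O$, all runs therefore last at most seven steps. All reward radii then exceed $1$, so the actions do not depend on the rewards. Consider the two instances in which one action pays $1$ and the other pays $0$. On this event their regrets add up to $T$. In one of them, $\kR\ge T/2$ with probability at least $\frac12(1-1/O)>\delta$. The right side of \eqref{eq:main2} is only $34\,O^2\sqrt{2T\log(4T)}=o(T)$. \qed

\end{document}
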